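# Off-Policy Actor-Critic Can Diverge with a Tabular Actor and a Gradient-TD Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-PAC pairs a policy-gradient actor with a gradient temporal-difference (TD) critic. Its convergence theorem is usually taken to hold when the actor is tabular. We show that it does not. We work with two actions, a tabular Gibbs actor, a linear GTD(0) critic, i.i.d. samples, and two-timescale step-sizes with a sufficiently slow actor and a sufficiently large auxiliary critic step. On a two-state problem, for all positive rewards, the actor converges almost surely to the one policy that has no TD solution. With critic step-size $t^{-2/3}$ and actor step-size $1/(1+t\log t)$, the critic weight is also almost surely unbounded. Both failures occur from every initialization and survive small perturbations that keep a single decision state.

We then determine how much of the theorem can be saved in this setting. If the TD matrix is nonsingular for every policy, deterministic ones included, the critic converges without projection to the unique solution of the projected Bellman optimality equation. Convergence is guaranteed on all problems with discount $\gamma$ and behavior probabilities at least $b_{\min}$ exactly when $\gamma^2\le b_{\min}$. The critic weights grow at most as the square root of the summed critic step-sizes, and this rate is attained.

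---

Off-policy TD learning can diverge under linear function approximation (Baird, 1995; Tsitsiklis & Van Roy, 1996). Gradient-TD methods remove this instability for a fixed target policy (Sutton et al., 2009; Maei, 2011). Off-PAC (Degris, White & Sutton, 2012) carries them over to control by letting a slow actor change the target policy. Its Theorem 3 asserts that the critic converges to the TD solution of the limiting policy. The errata to that paper restrict its theory to tabular policies.

The known counterexamples to Off-PAC concern the direction in which the actor moves. When states share policy weights, the actor can settle on a poor policy even with exact values (Imani et al., 2018; Liu et al., 2019; Graves et al., 2023). Closest to our work, Maei (2018) uses a two-state problem with features $1$ and $2$ to show that the expected actor update, evaluated at the TD solution, can oppose the true gradient. On the positive side, tabular off-policy actors reach optimal policies given exact values (Laroche & Tachet des Combes, 2021), or given a tabular critic and regularization (Zhang et al., 2022).

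Less is known about whether the critic stays stable. Kolter (2011) showed that off-policy TD solutions can be arbitrarily inaccurate near a singular TD matrix, and Na and Lee (2026) treat singular matrices for a fixed policy. Zhang et al. (2020) prove that gradient-TD critics with a ridge penalty stay bounded and track a slowly changing policy. They leave the unpenalized case open. Singular policies ordinarily form a set of measure zero, so one might expect a learning agent to miss them.

Our first and main contribution is to show that the actor can be attracted to these policies, and that a slow actor can then make the critic unbounded (Theorems 1 and 2). Two states and one feature suffice. These results, like all the others, concern the sampled algorithm with two actions, a tabular actor and $\lambda=0$, under the step-size conditions of Section 3.

Our second contribution is a global convergence theorem for problems with no singular policy (Theorem 3). It allows arbitrary linear critic features and approximation error, and it identifies the limit exactly.

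Our third contribution is a pair of sharp limits on any repaired theory: the discount threshold $\gamma^2=b_{\min}$ (Theorem 4) and the worst-case growth rate of the critic (Theorem 5).

## 1. Notation and Problem Setting

Consider a finite Markov decision process with actions $\{0,1\}$, transition probabilities $P(s'|s,a)$, rewards $r(s,a)$ and discount $\gamma\in(0,1)$. The behavior policy $b$ is positive and induces an irreducible chain with stationary distribution $d$. The features $x_s\in\mathbb R^N$ span $\mathbb R^N$. As in the original analysis, the samples $(s_t,a_t,s'_t)$ are i.i.d., with law $d_s\,b(a|s)P(s'|s,a)$.

The actor is a tabular Gibbs policy, $\pi_u(a|s)\propto e^{u_{s,a}}$. We write $p(s)=\pi(1|s)$ and $\ell(s)=u_{s,1}-u_{s,0}$. The phrase "every policy" includes deterministic policies, and $\pi^0,\pi^1$ are the policies that always take action $0$ and action $1$.

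Let $x_t=x_{s_t}$, $x'_t=x_{s'_t}$, $\rho_t=\pi_t(a_t|s_t)/b(a_t|s_t)$ and $\delta_t=r(s_t,a_t)+\gamma v_t^\top x'_t-v_t^\top x_t$. Off-PAC with $\lambda=0$ is

$$
\begin{aligned}
v_{t+1}&=v_t+\alpha_t\rho_t\,[\delta_tx_t-\gamma(w_t^\top x_t)x'_t],\\
w_{t+1}&=w_t+\eta\alpha_t\,[\rho_t\delta_t-w_t^\top x_t]\,x_t,\\
u_{t+1}&=u_t+\beta_t\rho_t\delta_t\nabla_u\log\pi_t(a_t|s_t).
\end{aligned}\tag{1}
$$

The original pseudocode prints $x_t$ in place of the final $x'_t$ in the first line. We follow Maei's GTD(0), which is also the update encoded by the matrix in the original convergence proof.

Define

$$
C=\mathrm E[x_tx_t^\top],\qquad A(\pi)=\mathrm E[\rho_tx_t(x_t-\gamma x'_t)^\top],\qquad c(\pi)=\mathrm E[\rho_tr(s_t,a_t)x_t],
$$

where $\rho_t$ is computed for $\pi$. A *TD solution* for $\pi$ is a solution of $A(\pi)v=c(\pi)$. We call $\pi$ *singular* if $A(\pi)$ is singular.

The critic's estimate of the advantage of action $1$ over action $0$ is

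$$
g_s(v)=r(s,1)-r(s,0)+k_s^\top v,\qquad k_s=\gamma\sum_{s'}\big(P(s'|s,1)-P(s'|s,0)\big)x_{s'}.
$$

We call $s$ a *decision state* if $g_s$ is not identically zero. The definitions give

$$
c(\pi)-A(\pi)v=c(\pi^0)-A(\pi^0)v+\sum_sd_sx_s\,p(s)\,g_s(v).\tag{2}
$$

## 2. The Counterexample

The example adapts the two-state problem of Tsitsiklis and Van Roy (1996). We describe its critic, then its actor, and then their interaction.

### 2.1 The Critic: A Policy with No TD Solution

The features are $x_1=1$ and $x_2=2$. In state 1 the two actions are identical and lead to state 2. In state 2, action 1 stays and action 0 returns to state 1. All rewards are positive and otherwise arbitrary. The behavior policy is uniform, so $d=(1/3,2/3)$ and $C=3$. With $p=p(2)$,

$$
A(p)=\frac{9-6\gamma-4\gamma p}{3}.
$$

For $\gamma>0.9$, this vanishes at $p^\circ=(9-6\gamma)/(4\gamma)\in(0,1)$. At $\gamma=0.99$, the discount of the original experiments, $p^\circ=17/22$. Every other value of $p$ has a unique TD solution. The value $p^\circ$ has none, because $c(p^\circ)>0$.

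### 2.2 The Actor: Attraction to the Singular Policy

Just below $p^\circ$, the TD solution $c/A$ is large and positive. State 2 then looks much better than state 1, and the actor increases $p$. Just above $p^\circ$, the TD solution is large and negative, and the actor decreases $p$. Theorem 1 shows that this attraction is global. At $\gamma=0.99$, Off-PAC learns to stay with probability $17/22$ whether staying is the better action or the worse one.

### 2.3 The Interaction: A Growing Oscillation

This subsection is only a guide to the proof. Near $p^\circ$ the critic loses its restoring force, so it no longer equilibrates faster than the actor. Let $\varepsilon=\beta_t/\alpha_t$, and measure $v$ from the value at which the two actions look equally good. Up to constants, the leading dynamics are

$$
\dot v=A,\qquad \dot A=-\varepsilon v.
$$

This is an oscillator whose stiffness tends to zero. As it softens, the amplitude of $A$ shrinks and the amplitude of $v$ grows. At bounded amplitudes, the relative growth per step is of order $1/t$, while the damping is $O(\beta_t)$. Growth therefore wins when $t\beta_t\to0$.

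## 3. Convergence Analysis

Let $\varepsilon_t=\beta_t/\alpha_t$, $\tau_t=1+\sum_{j<t}\alpha_j$ and $T_t=\sum_{j<t}\beta_j$. All five theorems allow arbitrary initial weights and assume the following.

- **(S1)** The step-sizes are positive and deterministic, with $\sum\alpha_t=\sum\beta_t=\infty$ and $\sum\alpha_t^2<\infty$.
- **(S2)** The matrix $\eta C+\frac12(A(\pi)+A(\pi)^\top)$ is positive definite for every policy $\pi$.
- **(S3)** The ratio $\varepsilon_t$ is eventually nonincreasing, and $\varepsilon_t=O(\tau_t^{-a})$ for some $a>1/2$.

**Remark 1:** (S2) is the original condition on $\eta$, imposed for every target policy. It holds for all large $\eta$, and in Section 2 it holds for $\eta\ge1/9$. (S3) asks that the actor be slow. It is satisfied by both schedules suggested by Degris et al.: $(\alpha_t,\beta_t)=(1/t,\ 1/(1+t\log t))$ and $(t^{-2/3},\ 1/t)$.

**Theorem 1 (Attraction to Singular Policies).** *Let $N=1$ and $A(\pi^1)\le0$. Suppose that every decision state has $x_s>0$, $k_s>0$ and*

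$$
\big(r(s,1)-r(s,0)\big)A(\pi)+k_s\,c(\pi)>0\quad\text{for every policy }\pi.\tag{3}
$$

*Then no singular policy has a TD solution, and $A(\pi_t)\to0$ almost surely.*

(Proof in Appendix A.2.)

If the feature is positive everywhere, any reward function satisfies (3) after a large enough constant is added to it. With a single decision state, (2) shows that the left side of (3) does not depend on $\pi$. Condition (3) then says only that $c(p^\circ)>0$ at the singular probability $p^\circ$.

**Theorem 2 (Divergence of Off-PAC).** *In the setting of Theorem 1, suppose that there is one decision state $s$, that $p^\circ\in(0,1)$, and that $\gamma\rho x_{s'}\ne x_s$ at $p^\circ$ for some possible transition out of $s$. Let*

$$
\alpha_t=t^{-\nu},\quad \tfrac12<\nu<\tfrac34,\qquad \beta_t=O(1/t),\qquad \frac{\beta_{t+1}}{\beta_t}=1-\frac{1+o(1)}{t}.
$$

*Then, almost surely, $v_t$ has no finite limit. If also $t\beta_t\to0$, then $\sup_t|v_t|=\infty$ almost surely.*

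(Proof in Appendix A.3.)

The problem of Section 2 satisfies these hypotheses for every $\gamma\in(0.9,1)$, since staying gives $\gamma\rho x_{s'}=9-6\gamma>2$. Thus, with $\alpha_t=t^{-2/3}$, the critic fails to converge for $\beta_t=1/t$ and is unbounded for $\beta_t=1/(1+t\log t)$. The conditions on the problem are strict inequalities. They survive small changes to $P,r,x,b$ and $\gamma$ that keep the two actions of state 1 identical.

**Remark 2:** The original theorem projects the actor onto a compact set. In the setting of Theorem 2, both theorems remain true if the logits are clipped to a bounded interval whose interior contains the logit of $p^\circ$. With a constant reward, every policy maximizes the objective, so that set also contains a maximum, as the original theorem requires. Its nonsingularity assumption concerns only $A(b)$, which equals $(9-8\gamma)/3>0$ in our example. The original proof fails where it equates $\mathrm E[\rho_tx'_tx_t^\top]$ with $\mathrm E[x'_tx_t^\top]$, which removes the dependence of $A$ on the policy.

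We next show that singular policies are the only obstacle to convergence. Define

$$
R(v)=\sum_sd_sx_s\Big[\max_a\Big(r(s,a)+\gamma\sum_{s'}P(s'|s,a)\,v^\top x_{s'}\Big)-v^\top x_s\Big].
$$

The equation $R(v)=0$ is the projected Bellman optimality equation.

**Theorem 3 (Convergence of Off-PAC).** *Suppose that no policy is singular. Then $R$ has a unique zero $v^*$. Almost surely, $v_t\to v^*$, $w_t\to0$, and $\pi_t(a|s)\to0$ for every action $a$ that is not greedy with respect to $v^*$.*

*Proof sketch.* With two actions, the tabular actor can be integrated in closed form, up to convergent error terms. The resulting identity shows that the step-size-weighted average of the critic weights asymptotically solves $R(v)=0$. The policy becomes greedy for this average, and the critic follows. The full proof is in Appendix A.4.

By (2), each $p(s)$ enters $A(\pi)$ through a matrix of rank at most one, so $\det A(\pi)$ is affine in each $p(s)$. The hypothesis therefore says that this determinant has the same strict sign at all deterministic policies. For a single positive feature, Theorem 1 with a constant positive reward shows that the hypothesis is also necessary for convergence to a TD solution under all rewards.

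**Theorem 4 (Discount Threshold).** *Fix $\gamma\in(0,1)$ and $b_{\min}\in(0,1/2]$, and consider problems with $b(a|s)\ge b_{\min}$.*

1. *If $\gamma^2\le b_{\min}$, the conclusion of Theorem 3 holds on every such problem.*
2. *If $\gamma^2>b_{\min}$, there is such a problem, with one feature and $A(\pi_u)>0$ for every finite $u$, on which $\sup_t|v_t|=\infty$ almost surely for every schedule satisfying (S1) and (S3).*

*In both cases (S2) holds for every $\eta>0$.*

(Proof in Appendix A.5.)

The norm estimate behind the first part is of a kind familiar from linear Q-learning (Melo et al., 2008). Lim and Lee (2025) give other sufficient conditions for a projected optimality equation to have a unique solution.

**Theorem 5 (Growth Rate).** *On every problem, $|v_t|=O(\sqrt{\tau_t})$ almost surely. On the problem of Section 2 with $\gamma=0.9$ and all rewards equal to $1$,*

$$
\limsup_t|v_t|/\sqrt{\tau_t}>0\quad\text{almost surely}
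$$

*whenever $\varepsilon_t\tau_t$ has a limit in $[1,\infty)$. This includes both schedules of Remark 1.*

(Proof in Appendix A.6.)

## 4. Discussion

A usual response to instability in a two-timescale method is to slow the actor. In Theorem 1, no schedule satisfying our assumptions avoids the singular policies. In Theorem 2, it is for the slower actor that we prove unboundedness. Thus the exclusion of singular policies cannot be justified by their rarity. For the critic of Off-PAC, driven by its own actor, the tracking property that Zhang et al. (2020) obtain with a ridge penalty can fail without one.

Theorem 3 also says what Off-PAC computes when it does converge. It solves the state-value analogue of the equation targeted by Greedy-GQ (Maei et al., 2010), and its limiting policy is deterministic apart from ties. We make no claim that this policy is optimal under function approximation.

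Several questions remain open. We have not treated $\lambda>0$ or Markovian sampling, and the integration behind Theorem 3 relies on there being two actions. In the setting of Theorem 2, we have not determined the exact growth rate, or the behavior of the critic when $t\beta_t\to\infty$.

## 5. Conclusion

A tabular actor can lead a gradient-TD critic to a policy that has no TD solution, and can then drive its weights out of every bounded set. For two actions, $\lambda=0$ and i.i.d. samples, under (S1)–(S3), Off-PAC converges whenever there are no singular policies. A guarantee that covers all problems is available exactly when $\gamma^2\le b_{\min}$.

## References

Amid, E., Warmuth, M. K. (2020). Reparameterizing mirror descent as gradient descent. *NeurIPS*.

Baird, L. (1995). Residual algorithms: Reinforcement learning with function approximation. *ICML*.

Brandière, O., Duflo, M. (1996). Les algorithmes stochastiques contournent-ils les pièges ? *Annales de l'IHP, Probabilités et Statistiques 32*.

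Degris, T., White, M., Sutton, R. S. (2012). Off-policy actor-critic. *ICML*. Version with errata: arXiv:1205.4839.

Graves, E., Imani, E., Kumaraswamy, R., White, M. (2023). Off-policy actor-critic with emphatic weightings. *JMLR 24*.

Imani, E., Graves, E., White, M. (2018). An off-policy policy gradient theorem using emphatic weightings. *NeurIPS*.

Kolter, J. Z. (2011). The fixed points of off-policy TD. *NeurIPS*.

Laroche, R., Tachet des Combes, R. (2021). Dr Jekyll & Mr Hyde: The strange case of off-policy policy updates. *NeurIPS*.

Lim, H.-D., Lee, D. (2025). Understanding the theoretical properties of projected Bellman equation, linear Q-learning, and approximate value iteration. arXiv:2504.10865.

Liu, Y., Swaminathan, A., Agarwal, A., Brunskill, E. (2019). Off-policy policy gradient with state distribution correction. arXiv:1904.08473.

Maei, H. R. (2011). *Gradient Temporal-Difference Learning Algorithms*. PhD thesis, University of Alberta.

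Maei, H. R. (2018). Convergent actor-critic algorithms under off-policy training and function approximation. arXiv:1802.07842.

Maei, H. R., Szepesvári, C., Bhatnagar, S., Sutton, R. S. (2010). Toward off-policy learning control with function approximation. *ICML*.

Melo, F. S., Meyn, S. P., Ribeiro, M. I. (2008). An analysis of reinforcement learning with function approximation. *ICML*.

Na, H., Lee, D. (2026). R-GTD: A geometric analysis of gradient temporal-difference learning in singular regimes. arXiv:2601.20599.

Pemantle, R. (1990). Nonconvergence to unstable points in urn models and stochastic approximations. *Annals of Probability 18*.

Robbins, H., Siegmund, D. (1971). A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*.

Sutton, R. S., Maei, H. R., Precup, D., Bhatnagar, S., Silver, D., Szepesvári, C., Wiewiora, E. (2009). Fast gradient-descent methods for temporal-difference learning with linear function approximation. *ICML*.

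Tsitsiklis, J. N., Van Roy, B. (1996). Feature-based methods for large scale dynamic programming. *Machine Learning 22*.

Zhang, S., Liu, B., Yao, H., Whiteson, S. (2020). Provably convergent two-timescale off-policy actor-critic with function approximation. *ICML*.

Zhang, S., Tachet des Combes, R., Laroche, R. (2022). Global optimality and finite sample analysis of softmax off-policy actor critic under state distribution mismatch. *JMLR 23*.

## A. Appendix

### A.1 Notation and Supporting Lemmas

Let $\mathcal F_t$ be generated by the samples before time $t$, and let $\mathrm E_t$ denote expectation given $\mathcal F_t$. Write $\Delta f_t=f_{t+1}-f_t$, $A_t=A(\pi_t)$ and $c_t=c(\pi_t)$. The letters $K$ and $\kappa$ denote positive constants that may change from line to line. In pathwise estimates they may depend on the path.

Put $z_t=v_t-w_t/\eta$ and $\theta_t=(z_t,w_t)$. From (1),

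$$
\Delta z_t=\alpha_t(w_t^\top x_t)(x_t-\gamma\rho_tx'_t),\qquad |\Delta\theta_t|\le K\alpha_t(1+|\theta_t|),\tag{4}
$$

$$
\mathrm E_t\Delta z_t=\alpha_tA_t^\top w_t,\qquad \mathrm E_t\Delta w_t=\eta\alpha_t(c_t-A_tv_t-Cw_t).\tag{5}
$$

We use two elementary facts.

**(M)** If martingale differences are bounded by $\alpha_tU_t$, with $U_t$ $\mathcal F_t$-measurable, their sum converges almost surely on $\{\sup U_t<\infty\}$. Indeed, the conditional variances are summable on that event.

**(W)** If $N=1$, then $|w_t|\le K(1+\max_{j\le t}|v_j|)$. Indeed, for large $t$, either $x_t=0$ and $w$ is unchanged, or $w_{t+1}$ is a convex combination of $w_t$ and $\rho_t\delta_t/x_t$.

The following lemmas are proved in Appendix A.7.

**Lemma 1 (Drift).** *Let $Z_t\ge0$ be adapted. Let $B,K,\lambda_t\ge0$ be deterministic, with $\sum\lambda_t=\infty$. Suppose that events $\Omega_t\in\mathcal F_t$ almost surely occur for all large $t$, and that on $\Omega_t$*

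$$
|\Delta Z_t|\le K\alpha_t(1+Z_t),\qquad \mathrm E_t\Delta Z_t\le\lambda_t(B-Z_t)+K\alpha_t^2(1+Z_t).
$$

*Then $\limsup Z_t\le B$ almost surely.*

**Lemma 2 (Growth).** *For any adapted sequence of target policies, the following hold almost surely: $|\theta_t|=O(\sqrt{\tau_t})$,*

$$
\vartheta_t:=\varepsilon_t(1+|\theta_t|)\to0,\qquad \sum_t|\Delta\varepsilon_t|(1+|\theta_{t+1}|)<\infty,
$$

*and the series $\sum_t\beta_t(c_t-A_tv_t-Cw_t)$ converges.*

**Lemma 3 (Tracking).** *Let $\mathcal K$ be a compact set of nonsingular policies, and put $\theta(\pi)=(A(\pi)^{-1}c(\pi),0)$. Almost surely there is a sequence $e_m\to0$ such that, whenever $\pi_m,\dots,\pi_n\in\mathcal K$,*

$$
\Big|\sum_{t=m}^{n-1}\beta_t\big(\theta_t-\theta(\pi_t)\big)\Big|\le e_m(1+T_n-T_m).
$$

For each state, define three functions of its logit:

$$
y=\frac{\ell+\sinh\ell}{d_s},\qquad y^1=\frac{\ell+e^{\ell}-1}{2d_s},\qquad y^0=\frac{\ell+1-e^{-\ell}}{2d_s}.
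$$

The coordinate $y$ is an instance of the known correspondence between reparameterized gradient flows and mirror descent (Amid & Warmuth, 2020). Both $p$ and $e^\ell$ are increasing Lipschitz functions of $y$, and

$$
e^\ell\le1+2|y|,\qquad y^1=\max(y,0)+O(\log(2+|y|)).\tag{6}
$$

**Lemma 4 (Integrating the Actor).** *Fix a state $s$. Let $(F,f)$ be $(y,1)$, $(y^1,p)$ or $(y^0,1-p)$. When $\beta_t(1+|\theta_t|)\le1$,*

$$
\Delta F_t=\beta_tf_t\,g_s(v_t)+\beta_t\xi_{t+1}+O\big(\beta_t^2(1+|\theta_t|)^2\big),
$$

*where $\mathrm E_t\xi_{t+1}=0$, $|\xi_{t+1}|\le K(1+|\theta_t|)$, and the constants are deterministic. Moreover, $F_t-\sum_{j<t}\beta_jf_jg_s(v_j)$ converges almost surely.*

### A.2 Proof of Theorem 1

Since $d$ is stationary for $b$, the transition matrix of $b$ is nonexpansive in $L^2(d)$. Hence $A(b)\ge(1-\gamma)C>0$. By (2),

$$
A(\pi)=A(\pi^0)-\sum_sd_sx_sk_sp(s).
$$

It follows that a decision state exists, that $A(\pi^0)>0$, and that $A$ is a nonincreasing Lipschitz function of each $y(s)$. At a singular policy, (3) gives $c(\pi)>0$, so there is no TD solution.

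Fix $e>0$ and let $\mathcal K=\{\pi:A(\pi)\ge e\}$. Dividing (3) by $A(\pi)$ gives $g_s(c(\pi)/A(\pi))\ge2\kappa$ on $\mathcal K$, at every decision state. By Lemmas 3 and 4, whenever $\pi_m,\dots,\pi_n\in\mathcal K$ and $m$ is large,

$$
y_n(s)\ge y_m(s)+\kappa(T_n-T_m)-o(1).\tag{7}
$$

Here $o(1)$ tends to zero as $m\to\infty$, uniformly in $n$.

The policy cannot stay in $\mathcal K$ forever. If it did, (7) would give $p_t(s)\to1$ at all decision states, and so $A_t\to A(\pi^1)\le0$. Since $\Delta A_t\to0$, a visit to $\mathcal K$ that begins at a late time $m$ has $A_m\le e+o(1)$. By (7), $A_n\le e+o(1)$ throughout that visit. Hence $\limsup A_t\le e$.

On $\{A\le-e\}$, division of (3) by $A$ reverses the sign. The same argument, using $A(\pi^0)>0$, gives $\liminf A_t\ge-e$. Let $e\to0$ along a sequence. ∎

For Remark 2, note that clipping does not affect Lemmas 2 and 3. During a visit to either of the two sets, clipping can only move $p$ toward $p^\circ$, so (7) and its counterpart still hold. The proof below works on an event where $p_t\to p^\circ$ and $\theta_t$ is bounded. There, from some time on, no possible sample triggers clipping at the decision state.

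### A.3 Proof of Theorem 2

We drop the index of the decision state. Let $v^\circ$ be the zero of $g$, and let $w^\circ=c(p^\circ)/C>0$. Set

$$
\tilde v=v-v^\circ,\qquad \tilde w=w-w^\circ,\qquad \tilde z=\tilde v-\tilde w/\eta.
$$

Shift $y$ so that it vanishes at $p^\circ$. Then $A=-hy+O(y^2)$ for a deterministic $h>0$, and $y_t\to0$ by Theorem 1.

By (2), $c(\pi)-A(\pi)v^\circ$ does not depend on $\pi$, so it equals $Cw^\circ$. Equation (5) becomes

$$
\mathrm E_t\Delta\tilde z_t=\alpha_tA_t(w^\circ+\tilde w_t),\qquad 
\mathrm E_t\Delta\tilde w_t=-\eta\alpha_t(A_t\tilde v_t+C\tilde w_t).\tag{8}
$$

Let $M_n=\sup_{t\ge n}|\tilde v_t|$ and

$$
\mathcal E=\{M_1<\infty\ \text{ and }\ n\beta_nM_n\to0\}.
$$

If $v_t$ converges, its limit is $v^\circ$, because $y_t=k\sum_{j<t}\beta_j\tilde v_j+O(1)$ is bounded. So convergence implies $\mathcal E$. If $t\beta_t\to0$, boundedness also implies $\mathcal E$. It therefore suffices to prove that $\Pr(\mathcal E)=0$.

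Steps 1–3 hold almost surely on $\mathcal E$, where $\theta_t$ is bounded by (W). With $\mu=(1-\nu)/4$, the step-size assumptions give

$$
\varepsilon_{t+1}/\varepsilon_t=1-(4\mu+o(1))/t,\qquad \varepsilon_t=o(t^{-1/4}),\qquad \sqrt{\alpha_t\beta_t}=o(t^{-3/4}).
$$

**Step 1: the auxiliary weight.** We claim that

$$
|\tilde w_t|\le K|y_t|+o(t^{-1/4}).\tag{9}
$$

Unroll the recursion for $\tilde w$ from time $\lfloor t/2\rfloor$. The input at time $j$ is multiplied by

$$
\prod_{i=j+1}^{t-1}(1-\eta C\alpha_i)\le e^{-\eta C(\tau_t-\tau_{j+1})}.
$$

The initial term decays faster than any power of $t$. On this range $|A_j|\le|A_t|+K\varepsilon_t(\tau_t-\tau_j)$, so the inputs $-\eta\alpha_jA_j\tilde v_j$ contribute $O(|A_t|+\varepsilon_t)$.

The noise terms have deterministic weights whose squares sum to $O(\alpha_t)$. For each integer $L$, multiply them by $1\{|\theta_j|\le L\}$ and apply Azuma's inequality and the Borel–Cantelli lemma. Their contribution is $O(\sqrt{\alpha_t}\log t)=o(t^{-1/4})$. This proves (9). In particular, $\tilde w_t\to0$.

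**Step 2: the scale of the policy oscillation.** Let $\chi_t=|y_t|/\sqrt{\varepsilon_t}$. Given $n$, let $n'$ be the first index with $\tau_{n'}-\tau_n\ge\varepsilon_n^{-1/2}$. For $n\le t\le n'$, Lemma 4 gives

$$
y_t=y_n+\sqrt{\varepsilon_n}\,\big(O(M_n)+o(1)\big).
$$

Indeed, $T_{n'}-T_n\le2\sqrt{\varepsilon_n}$, and the second-order terms total at most $K\varepsilon_n^2\sum\alpha_j^2$. The series $\sum\beta_j\xi_{j+1}/\sqrt{\varepsilon_j}$ converges by (M), so summation by parts bounds the noise by $o(\sqrt{\varepsilon_n})$.

Now $A_tw_t=-(hw^\circ+o(1))y_t$. Summing (8) and using (M),

$$
\tilde z_{n'}-\tilde z_n=-(hw^\circ+o(1))\frac{y_n}{\sqrt{\varepsilon_n}}+O(M_n)+o(1).
$$

The left side has absolute value at most $2M_n+o(1)$. Thus $\chi_n\le KM_n+o(1)$, and

$$
\sup_t\chi_t<\infty,\qquad \beta_t(\chi_t+|\tilde v_t|)=o(1/t).\tag{10}
$$

**Step 3: an expanding rotation.** Define

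$$
Y_t=y_t+\frac{k\varepsilon_t}{\eta^2C}\tilde w_t,\qquad 
X_t=\sqrt{\frac{hw^\circ}{k\varepsilon_t}}\;Y_t,\qquad 
\varphi_t=\sqrt{hkw^\circ\alpha_t\beta_t}.
$$

By (9) and (10), $X_t$ is bounded and $\chi_t\le K(|X_t|+t^{-1/4})$ for large $t$. Call a term *negligible* if it is

$$
o(1/t)(|\tilde z_t|+|X_t|)+O(t^{-5/4}).
$$

In particular, $o(1/t)\chi_t$ is negligible.

By (8) and (9),

$$
\begin{aligned}
|\mathrm E_t\Delta\tilde z_t+\varphi_tX_t|
&\le K\alpha_t\big(y_t^2+|y_t\tilde w_t|+\varepsilon_t|\tilde w_t|\big)\\
&\le K\chi_t\big(\beta_t\chi_t+\sqrt{\alpha_t\beta_t}\,t^{-1/4}+\beta_t\sqrt{\varepsilon_t}\big)+K\beta_tt^{-1/4},
\end{aligned}
$$

which is negligible by (10).

Next, $\mathrm E_t\Delta y_t=\beta_tk(\tilde z_t+\tilde w_t/\eta)+O(\beta_t^2)$. The correction in $Y_t$ cancels the term in $\tilde w_t$, leaving

$$
\mathrm E_t\Delta Y_t=\beta_tk\tilde z_t+O\Big(\beta_t|y_t\tilde v_t|+\beta_t^2+\frac{\varepsilon_t}{t}(|\tilde w_t|+|y_t|)\Big).
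$$

After division by $\sqrt{\varepsilon_t}$, this error is negligible by (9) and (10). Also $\sqrt{\varepsilon_t/\varepsilon_{t+1}}=1+(2\mu+o(1))/t$. Up to negligible terms, therefore,

$$
\mathrm E_t\Delta\tilde z_t=-\varphi_tX_t,\qquad \mathrm E_t\Delta X_t=\varphi_t\tilde z_t+\frac{2\mu}{t}X_t.
$$

For the complex variable $\zeta_t=\tilde z_t+iX_t$, this reads

$$
\mathrm E_t\zeta_{t+1}=\Big(1+i\varphi_t+\frac\mu t\Big)\zeta_t-\frac\mu t\bar\zeta_t+\text{negligible}.
$$

To remove the conjugate term, put $\varrho_t=\mu/(2t\varphi_t)$ and $\omega_t=\zeta_t+i\varrho_t\bar\zeta_t$. We have $t\varphi_t=t^{(1-\nu)/2+o(1)}\to\infty$. Hence $\varrho_t\to0$, $\Delta\varrho_t=O(\varrho_t/t)$, and eventually $|\zeta_t|\le2|\omega_t|$. Substitution leaves the coefficient $-\mu/t+2\varrho_t\varphi_t+o(1/t)=o(1/t)$ on $\bar\zeta_t$. We obtain

$$
\omega_{t+1}=\Big(1+i\varphi_t+\frac\mu t\Big)\omega_t+D_t+\alpha_t\Xi_{t+1},\qquad |D_t|\le o(1/t)|\omega_t|+O(t^{-5/4}).\tag{11}
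$$

Here $D_t$ is $\mathcal F_t$-measurable and $\mathrm E_t\Xi_{t+1}=0$. These requirements define $D_t$ and $\Xi_{t+1}$ on the whole probability space. The bound holds on $\mathcal E$.

On $\mathcal E$, the noise in $X$ is $O(\alpha_t\sqrt{\varepsilon_t})$. By (4), uniformly over the possible samples,

$$
\Xi_{t+1}=w_t\big[x_t(x_t-\gamma\rho_tx'_t)-A_t\big]+o(1).
$$

Since $w_t\to w^\circ>0$ and $A_t\to0$, the hypothesis on transitions keeps $\mathrm E_t|\Xi_{t+1}|^2$ bounded away from zero for large $t$.

**Step 4: the rotation cannot stay bounded.** This step follows the approach to unstable equilibria of Pemantle (1990) and Brandière and Duflo (1996). We give the argument in full, because the expansion rate $\mu/t$ is much smaller than the step-size.

For an integer $L$, let $\Omega_t\in\mathcal F_t$ be the event that

$$
|\omega_t|\le L,\qquad |D_t|\le\frac{\mu}{2t}|\omega_t|+Lt^{-5/4},\qquad \mathrm E_t|\Xi_{t+1}|^2\ge\frac1L,
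$$

and that $|\Xi_{t+1}|\le L$ for every possible sample. Put $B_n=\bigcap_{t\ge n}\Omega_t$. Almost every path in $\mathcal E$ lies in $B_n$ for some $L$ and $n$. We fix $L$ and show that each $B_n$ is null. Constants in this step are deterministic.

On $\Omega_t$, write $D_t=m_t\omega_t+q_t$, with adapted $|m_t|\le\mu/(2t)$ and $|q_t|\le Lt^{-5/4}$. Off $\Omega_t$, set $m_t=q_t=0$ and replace $\Xi_{t+1}$ by an independent random sign. Define

$$
\Pi_t=\prod_{j=n}^t\Big(1+i\varphi_j+\frac\mu j+m_j\Big),\qquad S_n=\sum_{t\ge n}\frac{\alpha_t\Xi_{t+1}}{\Pi_t}.
$$

For large $n$, each factor has modulus between $1+\mu/(2j)$ and $1+2\mu/j$. So $|\Pi_t|\ge1$, $|\Pi_t|\to\infty$, and $|\Pi_t|\le K$ for $t\le2n$. As $\Pi_t$ is $\mathcal F_t$-measurable, $S_n$ is a martingale sum. Orthogonality and Burkholder's inequality give

$$
\mathrm E_n|S_n|^2\ge\kappa n^{1-2\nu},\qquad \mathrm E_n|S_n|^4\le Kn^{2-4\nu}.
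$$

Since $\mathrm E_n|\omega_n+S_n|^2=|\omega_n|^2+\mathrm E_n|S_n|^2$, it follows that

$$
\mathrm E_n|\omega_n+S_n|^4\le K\big(\mathrm E_n|\omega_n+S_n|^2\big)^2.
$$

The Paley–Zygmund inequality now yields

$$
\Pr\big(|\omega_n+S_n|\ge\kappa n^{1/2-\nu}\mid\mathcal F_n\big)\ge\kappa.
$$

On $B_n$, divide (11) by $\Pi_t$ and sum. Since $\omega_{t+1}/\Pi_t\to0$,

$$
|\omega_n+S_n|\le\sum_{t\ge n}|q_t|\le Kn^{-1/4}=o(n^{1/2-\nu}).
$$

Therefore $\Pr(B_n\mid\mathcal F_n)\le1-\kappa$ for all large $n$. For fixed $m$ and $n\ge m$ we have $B_m\subseteq B_n$. Lévy's zero–one law gives $\Pr(B_m\mid\mathcal F_n)\to1_{B_m}$, so $\Pr(B_m)=0$. ∎

### A.4 Proof of Theorem 3

Write $g_+=\max(g,0)$. By the definition of $R$,

$$
R(v)=c(\pi^0)-A(\pi^0)v+\sum_sd_sx_s\,g_s(v)_+.
$$

Given $v$ and $v'$, choose $p(s)\in[0,1]$ so that $g_s(v)_+-g_s(v')_+=p(s)(g_s(v)-g_s(v'))$. By (2), $R(v)-R(v')=-A(\pi)(v-v')$ for this policy. The set of policies is compact and contains no singular policy, so

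$$
|R(v)-R(v')|\ge\kappa|v-v'|.\tag{12}
$$

Let $\bar v_t=T_t^{-1}\sum_{j<t}\beta_jv_j$. Lemma 3, applied to the set of all policies, gives $\sum_{j<t}\beta_jw_j=o(T_t)$. Lemma 2 then gives $\sum_{j<t}\beta_j(c_j-A_jv_j)=o(T_t)$. Substituting (2) and applying Lemma 4,

$$
T_t\big[c(\pi^0)-A(\pi^0)\bar v_t\big]+\sum_sd_sx_s\,y^1_t(s)=o(T_t),\qquad y_t(s)=T_t\,g_s(\bar v_t)+O(1).
$$

By (6), these identities imply $|R(\bar v_t)|=o(1)(1+|\bar v_t|)$. By (12), $\bar v_t$ is bounded, so $R(\bar v_t)\to0$. By (12) again, $\bar v_t$ is Cauchy, and its limit $v^*$ is the unique zero of $R$.

Now $y_t(s)/T_t\to g_s(v^*)$. Thus $p_t(s)\to1$ if $g_s(v^*)>0$, and $p_t(s)\to0$ if $g_s(v^*)<0$. This proves the claim about the policy. It also gives $c_t-A_tv^*\to R(v^*)=0$, and hence $\theta(\pi_t)\to\theta^*:=(v^*,0)$.

Finally, let $Z_t=(\theta_t-\theta^*)^\top H(\pi_t)(\theta_t-\theta^*)$, where $H$ is the Lyapunov matrix from the proof of Lemma 3. For $e\in(0,1]$, let $\Omega_t$ be the event $\vartheta_t+|\theta(\pi_t)-\theta^*|\le e$. On $\Omega_t$ we have $|\Delta Z_t|\le K\alpha_t(1+Z_t)$ and

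$$
\mathrm E_t\Delta Z_t\le-2\kappa\alpha_tZ_t+Ke\alpha_t(1+Z_t)+K\alpha_t^2(1+Z_t),
$$

with deterministic constants. Given $B>0$, choose $e$ so that $Ke\le\kappa\min(1,B)$. Lemma 1 with $\lambda_t=\kappa\alpha_t$ gives $\limsup Z_t\le B$. Hence $\theta_t\to\theta^*$. ∎

### A.5 Proof of Theorem 4

*Part 1.* Let $P_\pi$ be the transition matrix of $\pi$, and use the inner product of $L^2(d)$. Jensen's inequality and $\pi\le b/b_{\min}$ give

$$
\|P_\pi f\|^2\le\sum_sd_s(P_\pi f^2)(s)\le\|f\|^2/b_{\min}.
$$

So $\|\gamma P_\pi f\|\le\|f\|$. For $f(s)=v^\top x_s$,

$$
v^\top A(\pi)v=\langle f,f-\gamma P_\pi f\rangle\ge\tfrac12\|f-\gamma P_\pi f\|^2.
$$

This is positive for $v\neq0$, because $I-\gamma P_\pi$ is invertible. Thus (S2) holds and Theorem 3 applies.

*Part 2.* Take states $1,\dots,n$ and reward $1$ everywhere. Action 1 has behavior probability $b_{\min}$ and leads from $s$ to $\min(s+1,n)$. Action 0 leads to state 1. Then $d_s=(1-b_{\min})b_{\min}^{s-1}$ for $s<n$, and $d_n=b_{\min}^{n-1}$.

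Let $x_s=q^{s-1}$. At $q=1$ we have $A(\pi^1)=1-\gamma>0$. At $q=b_{\min}^{-1/2}$,

$$
A(\pi^1)=(n-1)(1-b_{\min})(1-\gamma q)+1-\gamma,
$$

which is negative for large $n$. Fix such an $n$, and choose an intermediate $q>1$ with $A(\pi^1)=0$. All $k_s$ are positive, $c(\pi)=c$ is a positive constant, and

$$
A(\pi)=\sum_sd_sx_sk_s(1-p(s)).
$$

So $A(\pi_u)>0$ for every finite $u$, (S2) holds, and Theorem 1 gives $A_t\to0$.

Consider the event that $v_t$ is bounded. By (W), $\theta_t$ is bounded there. By (5) and (M),

$$
w_{t+1}-c/C=(1-\eta C\alpha_t)(w_t-c/C)+o(\alpha_t)+\text{(a term of a convergent series)},
$$

so $w_t\to c/C>0$. Lemma 4 gives $y_t(s)=O(\tau_t)$, and (6) then gives $A_t\ge\kappa/\tau_t$. Since $\sum\alpha_t/\tau_t=\infty$,

$$
z_t=\sum_{j<t}\alpha_jA_jw_j+O(1)\to\infty.
$$

This contradicts boundedness, so the event is null. ∎

### A.6 Proof of Theorem 5

The upper bound is part of Lemma 2. In the stated example, $c=5/3$, $g(v)=0.9v$ and $A=1.2(1-p)$. Let $\varepsilon_t\tau_t\to\iota\in[1,\infty)$, so that $T_t\sim\iota\log\tau_t$.

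Work on the event $v_t=o(\sqrt{\tau_t})$. By (W), $\theta_t=o(\sqrt{\tau_t})$. Lemma 4 gives $y_t=o(\sqrt{\tau_t})$. By (6), $1/A_t=(1+e^{\ell_t})/1.2=o(\sqrt{\tau_t})$, and eventually $\ell_t\le\frac12\log\tau_t$.

Since $Av=\frac43(1-p)g(v)$, Lemma 4 for $y^0$ gives

$$
\sum_{j<t}\beta_jA_jv_j=\tfrac43y^0_t+O(1)\le\tfrac12\log\tau_t+O(1).\tag{13}
$$

Next, $\beta_jw_j=(\varepsilon_j/A_j)\,\mathrm E_j\Delta z_j$. The quantity $\varepsilon_j(1+|\theta_j|)/A_j$ is bounded. By (M) and summation by parts,

$$
\sum_{j<t}\beta_jw_j=O(1)-\sum_{j<t}z_{j+1}\,\Delta(\varepsilon_j/A_j).
$$

As $1/A$ is Lipschitz in $y$, we have $|\Delta(1/A_j)|\le K\beta_j(1+|\theta_j|)$. Therefore

$$
|z_{j+1}\,\Delta(\varepsilon_j/A_j)|\le o(\tau_{j+1})|\Delta\varepsilon_j|+o(\beta_j).
$$

Summation by parts and (S3) give $\sum_{j<t}\tau_{j+1}|\Delta\varepsilon_j|=T_t+O(1)$. Hence $\sum_{j<t}\beta_jw_j=o(T_t)$.

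Combining this with (13) and the convergent series in Lemma 2,

$$
\tfrac53T_t\le\tfrac12\log\tau_t+o(T_t).
$$

This is impossible for $\iota\ge1$, so the event is null. The two schedules of Remark 1 have $\iota=1$ and $\iota=3$. ∎

### A.7 Proofs of the Lemmas

**Proof of Lemma 1.** We use the theorem of Robbins and Siegmund (1971). It states that if nonnegative adapted sequences satisfy $\mathrm E_tU_{t+1}\le(1+a_t)U_t+a'_t-a''_t$, and $\sum(a_t+a'_t)<\infty$ almost surely, then almost surely $U_t$ converges and $\sum a''_t<\infty$.

Let $f(x)=\max(x-B,0)^2$. Then $f(x+h)\le f(x)+f'(x)h+h^2$, $f'\ge0$, and $f'(x)(B-x)=-2f(x)$. On $\Omega_t$,

$$
\mathrm E_tf(Z_{t+1})\le(1+K\alpha_t^2)f(Z_t)+K\alpha_t^2-2\lambda_tf(Z_t).
$$

Off $\Omega_t$, add $\mathrm E_tf(Z_{t+1})+2\lambda_tf(Z_t)$ to the right side. Almost surely only finitely many such terms are added. Thus $f(Z_t)$ converges and $\sum\lambda_tf(Z_t)<\infty$, which forces the limit to be zero. ∎

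**Proof of Lemma 2.** Let $V_t=|z_t|^2+|w_t|^2/\eta$. In the coordinates $(z,w)$ the cross terms in (5) cancel, as they do for GTD2 (Sutton et al., 2009). Hence

$$
\mathrm E_t\Delta V_t\le2\alpha_t\big[w_t^\top c_t-w_t^\top(C+A_t/\eta)w_t\big]+K\alpha_t^2(1+V_t)\le B\alpha_t+K\alpha_t^2(1+V_t),
$$

for a deterministic $B$, by (S2) and compactness. Put $Z_t=V_t/\tau_t$, so that $\Delta Z_t=(\Delta V_t-\alpha_tZ_t)/\tau_{t+1}$. Lemma 1 applies with $\lambda_t=\alpha_t/\tau_{t+1}$ and gives $|\theta_t|=O(\sqrt{\tau_t})$.

By (S3), $\vartheta_t\to0$ and $1+|\theta_{t+1}|=O(\varepsilon_t^{-1/(2a)})$. Comparison with the finite integral $\int_0^1x^{-1/(2a)}dx$ proves the summability claim.

Finally, $\beta_t(c_t-A_tv_t-Cw_t)=\varepsilon_t\,\mathrm E_t\Delta w_t/\eta$. The series $\sum\varepsilon_t\Delta w_t$ converges by summation by parts, and its martingale part converges by (M). ∎

**Proof of Lemma 3.** For $\pi_t\in\mathcal K$, equation (5) reads

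$$
\mathrm E_t\Delta\theta_t=\alpha_tG(\pi_t)\big(\theta_t-\theta(\pi_t)\big),\qquad 
G=\begin{pmatrix}0&A^\top\\-\eta A&-\eta C-A\end{pmatrix}.
$$

Along $\dot\theta=G\theta$, the function $|z|^2+|w|^2/\eta$ has derivative $-2w^\top(C+A/\eta)w$. A solution with $w\equiv0$ has $Az=0$, and so $z=0$. By (S2) and LaSalle's principle, $G$ is Hurwitz. Let $H(\pi)$ solve $G^\top H+HG=-I$. On $\mathcal K$, both $H$ and $G^{-1}$ are bounded and Lipschitz, and $H$ is uniformly positive definite. Also, $|\Delta\pi_t|\le K\alpha_t\vartheta_t$ by (1).

Put $W_t=\varepsilon_t^2\theta_t^\top H(\pi_t)\theta_t$. If $t$ is large and $\pi_t,\pi_{t+1}\in\mathcal K$, monotonicity of $\varepsilon_t$ gives

$$
\begin{aligned}
\Delta W_t&\le\alpha_t\varepsilon_t^2\big(-|\theta_t|^2+K|\theta_t|\big)+K\alpha_t\vartheta_t^3+K\alpha_t^2\vartheta_t^2+J_{t+1}\\
&\le-\tfrac14\alpha_t\vartheta_t^2+K\varepsilon_t\beta_t+K\alpha_t^2+J_{t+1}.
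\end{aligned}
$$

Here $J_{t+1}=2\varepsilon_t^2\theta_t^\top H(\pi_t)(\Delta\theta_t-\mathrm E_t\Delta\theta_t)$ if $\pi_t\in\mathcal K$, and $J_{t+1}=0$ otherwise. Its sum converges by (M). Since $0\le W_t\le K\vartheta_t^2\to0$, summing over a visit to $\mathcal K$ gives

$$
\sum_{t=m}^{n-1}\alpha_t\vartheta_t^2\le o(1)(1+T_n-T_m)\tag{14}
$$

as $m\to\infty$, uniformly in $n$.

Now $\beta_t(\theta_t-\theta(\pi_t))=\varepsilon_tG(\pi_t)^{-1}\mathrm E_t\Delta\theta_t$. By (M), replacing $\mathrm E_t\Delta\theta_t$ with $\Delta\theta_t$ changes the sum over the visit by $o(1)$. Summation by parts bounds the resulting sum by

$$
K(\vartheta_m+\vartheta_n)+K\sum_{t\ge m}|\Delta\varepsilon_t|\,|\theta_{t+1}|+K\sum_{t=m}^{n-1}\alpha_t\vartheta_t^2.
$$

Lemma 2 and (14) complete the proof. ∎

**Proof of Lemma 4.** Let

$$
\hat g_t=\frac{1\{s_t=s\}(2a_t-1)\delta_t}{d_s\,b(a_t|s)}.
$$

Then $\mathrm E_t\hat g_t=g_s(v_t)$ and $|\hat g_t|\le K(1+|\theta_t|)$. The actor update in (1) is

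$$
\Delta\ell_t=2d_s\,p_t(1-p_t)\,\beta_t\hat g_t.
$$

For each of the three pairs, $F'(\ell)=f/(2d_sp(1-p))$ and $|F''(\ell)|\le K/(p(1-p))$. Over one step, $p(1-p)$ changes by a factor of at most $e^{|\Delta\ell_t|}$. Taylor's theorem gives the stated expansion, with $\xi_{t+1}=f_t(\hat g_t-g_s(v_t))$. Since $\beta_t(1+|\theta_t|)=\alpha_t\vartheta_t$ and $\vartheta_t\to0$, the remainders are summable and the noise series converges by (M). ∎
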